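# A Direct Proof of Strong Convergence of a Viscosity Iteration for a Finite Family of Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Hu and Wang that their modified Mann iteration converges strongly to a common zero of finitely many accretive operators, under their range and parameter conditions and provided such a zero exists. The space is strictly convex with uniformly Gâteaux differentiable norm, and the bounded closed convex subsets of the underlying set have the fixed point property. The proof applies Ekeland's principle to a weighted asymptotic radius of the iterates themselves. It needs no auxiliary implicit net, no Banach limit, and no reflexivity.

## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed, and convex. The normalized duality map is

$$J(x)=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}.\tag{1.1}$$

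A mapping is *nonexpansive* if it is 1-Lipschitz, and a *$k$-contraction* if it is $k$-Lipschitz with $k\in(0,1)$. The fixed point set of $T$ is written $\operatorname{Fix}(T)$.

An operator $A$ in $E$, possibly set-valued, is *accretive* if $\|x-x'\|\le\|x-x'+s(y-y')\|$ whenever $y\in Ax$, $y'\in Ax'$, and $s>0$. Its resolvent $(I+sA)^{-1}:R(I+sA)\to D(A)$ is then single-valued and nonexpansive, with fixed point set $\mathcal N(A)=\{x:0\in Ax\}$. For accretive operators $A_1,\dots,A_N$ and numbers $a_0,\dots,a_N\in(0,1)$ with sum 1, we put

$$J_s^i=(I+sA_i)^{-1},\qquad S_s=a_0I+\sum_{i=1}^Na_iJ_s^i,\qquad F=\bigcap_{i=1}^N\mathcal N(A_i).\tag{1.2}$$

Kim and Xu [7] approximated a zero of one operator by a Halpern iteration of its resolvents. Zegeye and Shahzad [18] treated a finite family by means of $x_{n+1}=\alpha_nu+(1-\alpha_n)S_1x_n$. Both results restrict the differences $\alpha_{n+1}-\alpha_n$. Hu and Liu [4] avoided this restriction by including a multiple of $x_n$ in each step. Hu and Wang [5] then considered, for a $k$-contraction $f:C\to C$, the scheme

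$$x_1\in C,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)S_{r_n}\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big).\tag{1.3}$$

Their main result [5, Theorem 3.3] is the strong convergence of (1.3), stated with all its hypotheses as Theorem 3.3 below.

The proofs known to us for results of this kind in such spaces, including [5, 14], have four stages.

- (a) Show that the iterates are approximate fixed points, by Suzuki's lemma [13].
- (b) Introduce an implicit net $z_t=tf(z_t)+(1-t)Tz_t$ and prove that it converges to some $v$ as $t\to0$. This is Reich's theorem [11] or a variant of it.
- (c) Compare $x_n$ with $z_t$, letting first $n\to\infty$ and then $t\to0$, to obtain $\limsup_n\langle f(v)-v,J(x_n-v)\rangle\le0$.
- (d) Conclude by a lemma on recursive inequalities [17].

For this reduction to the net, see also Shioji and Takahashi [12] and Aoyama and Toyoda [1]. The most economical version we know combines Morales' proof of (b) (see [10] and [9, Section 3]) with Xu's treatment [17] of (c) and (d). It avoids Banach limits but keeps every stage.

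Our purpose is to prove the theorem directly. The argument is simpler in three respects.

1. Stages (b)–(d) are replaced by one short lemma, Lemma 2.4, applied to the iterates. The limit does not have to be constructed beforehand.
2. No function has to attain its minimum, so neither weak compactness nor a Banach limit is used.
3. The convergence of the net [5, Theorem 3.1] needs no separate theory. It follows from the case $\delta_n\equiv1$ of the same lemma.

Stage (a) is also proved in full. Beyond elementary functional analysis, we quote only Ekeland's principle and the standard continuity property of $J$.

Several ingredients are borrowed. Minimizing an asymptotic radius and differentiating it at a fixed point is the method of Reich [11] and of Takahashi and Ueda [16], and its $\limsup$ form is due to Morales [10]. Kohlenbach and Sipoş [9] used approximate minimizers for the net in spaces that are uniformly convex and uniformly smooth. Kohlenbach and Leuştean [8] replaced Banach limits by Cesàro means in the comparison with the net. What appears to be new is to form the radius from the iterates with the weights of their own recursion, and to apply Ekeland's principle on the fixed point set.

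## 2. Preliminaries and Lemmas

The space $E$ is *strictly convex* if every unit vector is an extreme point of the unit ball. Its norm is *uniformly Gâteaux differentiable* if, for each unit vector $y$, the quotient $(\|x+ty\|-\|x\|)/t$ converges as $t\to0$, uniformly over unit vectors $x$. In that case $J$ is single-valued and uniformly norm-to-weak\* continuous on bounded sets (see [15]). Since $\langle x,J(x+y)\rangle\le\frac12(\|x\|^2+\|x+y\|^2)$, we also have

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$

We say that $C$ has the *fixed point property for nonexpansive mappings* if every nonexpansive self-mapping of a nonempty bounded closed convex subset of $C$ has a fixed point. This is the sense in which [5] uses the term; see Remark 3.5. The symbol $o(1)$ denotes a sequence of numbers or vectors tending to zero in norm.

**Lemma 2.1** (Ekeland [3]). *Let $(X,d)$ be a nonempty complete metric space, let $\varphi:X\to[0,\infty)$ be continuous, and let $\varepsilon>0$. Then some $p\in X$ satisfies $\varphi(p)\le\varphi(q)+\varepsilon d(p,q)$ for all $q\in X$.*

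The next two lemmas are known, and we prove them for completeness. The first combines an argument of Bruck [2] with the resolvent identity.

**Lemma 2.2.** *Let $E$ be strictly convex, and let $A_1,\dots,A_N$ be accretive with $F\ne\emptyset$ and*

$$\operatorname{cl}D(A_i)\subset C\subset\bigcap_{s>0}R(I+sA_i),\qquad i=1,\dots,N.\tag{2.2}$$

*Then each $S_s$ is a nonexpansive self-mapping of $C$ with $\operatorname{Fix}(S_s)=F$. As $s\to r>0$, $S_s\to S_r$ uniformly on bounded subsets of $C$.*

*Proof.* Each $J_s^i$ is a nonexpansive self-mapping of $C$ fixing the points of $F$, and hence so is $S_s$. Fix $p\in F$. If $S_sx=x$, then $x-p$ is a convex combination, with positive coefficients, of itself and the vectors $J_s^ix-p$. These have norm at most $\|x-p\|$, so strict convexity gives $J_s^ix=x$ for all $i$. Thus $x\in F$.

For $x\in C$ and $y=J_s^ix$ we have $(x-y)/s\in A_iy$, so $y=J_r^i\big(y+\frac rs(x-y)\big)$. Therefore

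$$\|J_s^ix-J_r^ix\|\le|1-r/s|\,\|x-y\|\le2|1-r/s|\,\|x-p\|.\qquad\square$$

The second is a special case of Suzuki's lemma [13]. The idea of tracing an almost maximal displacement backwards goes back to Ishikawa [6].

**Lemma 2.3.** *Let $B\subset E$ be bounded, let $T:B\to B$ be nonexpansive, and let $\{x_n\}\subset B$ satisfy $x_{n+1}=\beta_nx_n+(1-\beta_n)Tx_n+o(1)$, where $0<\liminf\beta_n\le\limsup\beta_n<1$. Then $Tx_n-x_n\to0$.*

*Proof.* Put $d_n=Tx_n-x_n$ and $\rho=\limsup\|d_n\|$, and take $\sigma>0$ with $\sigma\le\beta_n\le1-\sigma$ for large $n$. We have

$$x_{n+1}-x_n=(1-\beta_n)d_n+o(1),\tag{2.3}$$

$$\|d_{n+1}-\beta_nd_n\|=\|Tx_{n+1}-Tx_n\|+o(1)\le(1-\beta_n)\rho+o(1).\tag{2.4}$$

Choose $n_j\to\infty$ and $g_j\in E^*$ with $\|g_j\|\le1$ and $g_j(d_{n_j})\to\rho$. We claim that $g_j(d_{n_j-i})\to\rho$ for each fixed $i\ge0$. If this holds for $i$, then (2.4) with $n=n_j-i-1$ gives

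$$\beta_n\big(\rho-g_j(d_n)\big)\le\rho-g_j(d_{n+1})+o(1)\longrightarrow0 .$$

Since $\beta_n\ge\sigma$ and $\limsup_jg_j(d_n)\le\rho$, the claim holds for $i+1$.

Summing $m$ instances of (2.3) now yields

$$\operatorname{diam}B\ge\liminf_{j\to\infty}g_j(x_{n_j}-x_{n_j-m})\ge m\sigma\rho .$$

As $m$ is arbitrary, $\rho=0$. $\square$

The following lemma is the main step.

**Lemma 2.4.** *Let $E$ have uniformly Gâteaux differentiable norm, and let $B\subset E$ be nonempty, bounded, closed, and convex. Let $T:B\to B$ be nonexpansive, and assume that*

> (P) *every nonempty closed convex $T$-invariant subset of $B$ contains a fixed point of $T$.*

*Let $f:B\to B$, $\theta\in(0,1]$, and $\delta_n\in[0,1]$ with $\sum\delta_n=\infty$. Suppose that $\{x_n\},\{y_n\}\subset B$, that $Ty_n-y_n\to0$, and that for each $p\in\operatorname{Fix}(T)$*

$$\|x_{n+1}-p\|^2\le(1-\delta_n)\|x_n-p\|^2+\delta_n\Big(\frac2\theta\langle f(p)-p,J(y_n-p)\rangle-\|y_n-p\|^2+o(1)\Big).\tag{2.5}$$

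*Then $\{x_n\}$ converges strongly to a fixed point of $T$.*

*Proof.* Let $L=\operatorname{diam}B$. For a real sequence $b=(b_i)$ define

$$M_1b=0,\qquad M_{n+1}b=(1-\delta_n)M_nb+\delta_nb_n .$$

Thus $M_nb$ is a combination of $b_1,\dots,b_{n-1}$ with nonnegative weights of sum at most 1. The weight of $b_i$ is $\delta_i\prod_{i<j<n}(1-\delta_j)$, which tends to 0 as $n\to\infty$. Hence $M_nb\to0$ whenever $b_i\to0$. Put

$$\varphi(z)=\limsup_{n\to\infty}M_n\big((\|y_i-z\|^2)_i\big),\qquad z\in B.$$

This function is convex and $2L$-Lipschitz. Also $\varphi(Tz)\le\varphi(z)$, because $\|y_i-Tz\|^2\le\|y_i-z\|^2+o(1)$.

Let $\varepsilon>0$. The set $\operatorname{Fix}(T)$ is closed, and nonempty by (P). Lemma 2.1 gives $p\in\operatorname{Fix}(T)$ such that

$$\varphi(p)\le\varphi(z)+\varepsilon\|z-p\|\tag{2.6}$$

for all $z\in\operatorname{Fix}(T)$. In fact (2.6) holds for all $z\in B$. Indeed, the set

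$$\{q\in B:\varphi(q)\le\varphi(z),\ \|q-p\|\le\|z-p\|\}$$

contains $z$ and is closed, convex, and $T$-invariant. By (P) it contains a fixed point $q$, and (2.6) for $q$ implies (2.6) for $z$.

Write $h=f(p)-p$, $b_i=\langle h,J(y_i-p)\rangle$, and $c_i=\|y_i-p\|^2$. Iterating (2.5), and noting that $\prod_{j<n}(1-\delta_j)\to0$, we get

$$\|x_n-p\|^2+M_nc\le\frac2\theta M_nb+o(1).\tag{2.7}$$

For $\lambda\in(0,1)$ the point $z=p+\lambda h$ lies in $B$. By (2.1) and the uniform continuity of $J$,

$$\|y_i-z\|^2\le c_i-2\lambda\langle h,J(y_i-z)\rangle\le c_i-2\lambda b_i+\lambda\omega(\lambda),$$

where $\omega(\lambda)\ge0$ does not depend on $i$ and tends to 0 with $\lambda$. Apply $M_n$, and use $2M_nb\ge\theta M_nc-o(1)$ from (2.7). This gives

$$\varphi(z)\le(1-\theta\lambda)\varphi(p)+\lambda\omega(\lambda).$$

Comparing with (2.6), dividing by $\lambda$, and letting $\lambda\to0$, we obtain $\varphi(p)\le\varepsilon L/\theta$.

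Finally, $M_nb\le L\sqrt{M_nc}$ by the Cauchy–Schwarz inequality, so (2.7) yields

$$\limsup_{n\to\infty}\|x_n-p\|^2\le\frac{2L}\theta\sqrt{\varphi(p)}\le\frac{2L}\theta\sqrt{\frac{\varepsilon L}\theta}.$$

Such a fixed point $p$ exists for every $\varepsilon>0$. Hence $\{x_n\}$ is Cauchy, and its limit belongs to the closed set $\operatorname{Fix}(T)$. $\square$

## 3. Main Results

The following assumptions hold throughout this section.

- (i) $E$ is strictly convex with uniformly Gâteaux differentiable norm, and $C$ has the fixed point property for nonexpansive mappings, as defined in Section 2.
- (ii) $A_1,\dots,A_N$ are accretive and satisfy (2.2), $F\neq\emptyset$, and $S_s$ is given by (1.2).
- (iii) $f:C\to C$ is a $k$-contraction. We put $\theta=1-k$.

The limit will be the point $v\in F$ satisfying

$$\langle v-f(v),J(v-p)\rangle\le0\qquad\text{for all }p\in F.\tag{VI}$$

Since $f$ is a $k$-contraction, all $y,p\in C$ satisfy

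$$\langle f(y)-y,J(y-p)\rangle\le\langle f(p)-p,J(y-p)\rangle-\theta\|y-p\|^2.\tag{3.1}$$

If $y$ and $p$ both solve (VI), the left side is nonnegative and the first term on the right is nonpositive. So (VI) has at most one solution.

Given $x_1\in C$, fix $p_0\in F$ and set

$$B=\{x\in C:\|x-p_0\|\le R_0\},\qquad R_0=\max\{\|x_1-p_0\|,\ \|f(p_0)-p_0\|/\theta\}.$$

Every $J_s^i$, and hence every $S_s$, maps $B$ into itself. So does $f$, since $\|f(x)-p_0\|\le kR_0+\theta R_0=R_0$ on $B$. For $r>0$ the mapping $T=S_r|_B$ satisfies (P) by (i), and $\operatorname{Fix}(T)=F\cap B$ by Lemma 2.2.

**Theorem 3.1** ([5, Theorem 3.1]). *Assume* (i)–(iii), *and let $r_t>0$ satisfy $r_t\to r\in(0,\infty)$ as $t\to0$. For each $t\in(0,1)$ there is a unique $z_t\in C$ with*

$$z_t=tf(z_t)+(1-t)S_{r_t}z_t,$$

*and $z_t$ converges strongly, as $t\to0$, to the unique solution $v\in F$ of* (VI).

*Proof.* Form $B$ with any $x_1\in C$. The contraction $tf+(1-t)S_{r_t}$ of $C$ preserves $B$, so $z_t$ exists, is unique, and lies in $B$. We have $t(f(z_t)-z_t)=(1-t)(z_t-S_{r_t}z_t)$. With Lemma 2.2, this gives $Tz_t-z_t\to0$. Since $\|S_{r_t}z_t-p\|\le\|z_t-p\|$ for $p\in F$, it also gives

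$$\langle f(z_t)-z_t,J(z_t-p)\rangle\ge0,\qquad p\in F.\tag{3.2}$$

Hence $\theta\|z_t-p\|^2\le\langle f(p)-p,J(z_t-p)\rangle$ by (3.1). For any $t_n\to0$, this is (2.5) with $\delta_n=1$ and $x_{n+1}=y_n=z_{t_n}$. By Lemma 2.4, $z_{t_n}$ converges to a point of $F$, which solves (VI) by (3.2). Uniqueness makes this point independent of $\{t_n\}$. $\square$

*Remark 3.2.* Theorem 3.1 is not used in the proof of the main theorem, which comes next.

**Theorem 3.3** ([5, Theorem 3.3]). *Assume* (i)–(iii). *Let $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$ satisfy*

$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad0<\liminf_{n\to\infty}\beta_n\le\limsup_{n\to\infty}\beta_n<1,\qquad r_n\to r\in(0,\infty).$$

*Then for every $x_1\in C$ the sequence* (1.3) *converges strongly to the unique solution $v\in F$ of* (VI).

*Proof.* Put $y_n=x_n+\alpha_n(f(x_n)-x_n)$. Both $\{x_n\}$ and $\{y_n\}$ stay in $B$, so $y_n-x_n\to0$. Then $S_{r_n}y_n-Tx_n\to0$ by Lemma 2.2. Lemma 2.3 gives $Tx_n-x_n\to0$, and therefore $Ty_n-y_n\to0$.

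Let $\delta_n=\theta(1-\beta_n)\alpha_n$, so that $\delta_n\in[0,1]$ and $\sum\delta_n=\infty$. For any $p\in F$, convexity of $\|\cdot\|^2$ and (2.1) give

$$\begin{aligned}\|x_{n+1}-p\|^2&\le\beta_n\|x_n-p\|^2+(1-\beta_n)\|y_n-p\|^2\\&\le\|x_n-p\|^2+\frac{2\delta_n}\theta\langle f(x_n)-x_n,J(y_n-p)\rangle.\end{aligned}\tag{3.3}$$

By (3.1) and $y_n-x_n\to0$,

$$\frac2\theta\langle f(x_n)-x_n,J(y_n-p)\rangle\le\frac2\theta\langle f(p)-p,J(y_n-p)\rangle-2\|y_n-p\|^2+o(1).$$

Since $2\|y_n-p\|^2=\|x_n-p\|^2+\|y_n-p\|^2+o(1)$, inequality (2.5) follows. By Lemma 2.4, $x_n\to v$ for some $v\in F$.

The pairing in (3.3) now tends to $\langle f(v)-v,J(v-p)\rangle$. If this limit were negative, summing (3.3) would give $\|x_n-p\|^2\to-\infty$. Thus $v$ solves (VI). $\square$

A constant $f$ gives the anchored iteration.

**Corollary 3.4** ([5, Corollary 3.4]). *Assume* (i) *and* (ii), *and let $\alpha_n,\beta_n,r_n$ be as in Theorem 3.3. For all $u,x_1\in C$, the sequence*

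$$x_{n+1}=\beta_nx_n+(1-\beta_n)S_{r_n}\big(\alpha_nu+(1-\alpha_n)x_n\big)$$

*converges strongly to a point of $F$.*

*Remark 3.5.* The fixed point property is not defined in [5]. It is applied there, after formula (3.14), to a bounded closed convex set $K\subset C$ of minimizers, so it is used in the sense of Section 2. The same convention is stated for spaces in [1]. The proof in [5] also needs $K\ne\emptyset$. This is usually deduced from reflexivity, which [5] does not assume. Lemma 2.4 makes that step unnecessary.

If the bounded closed convex subsets of $C$ are weakly compact, for example if $E$ is reflexive, our proofs need no fixed point assumption at all. Indeed, (P) then follows by a familiar argument. A nonempty closed convex $T$-invariant subset of $B$ has a point $q$ nearest to $p_0$, which is unique by strict convexity, and $\|Tq-p_0\|\le\|q-p_0\|$ forces $Tq=q$.

We make no claim when weak compactness is absent and only self-mappings of the whole set $C$ are assumed to have fixed points. The argument of [5] does not cover that situation either.

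*Remark 3.6.* The condition $\liminf\beta_n>0$ can be omitted from Theorem 3.3. It was used only to obtain $Tx_n-x_n\to0$. For that purpose one may instead apply Lemma 2.3 to the nonexpansive self-mapping $T'=(1-a_0)^{-1}\sum_{i=1}^Na_iJ_r^i$ of $B$, with coefficients $\beta_n'=\beta_n+(1-\beta_n)a_0\ge a_0$, and use $T-I=(1-a_0)(T'-I)$.
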